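# Polynomial-Time Subsumption under Antecedent Expansion with Superpolynomially Many Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reddy and Tadepalli's learnability theorem for acyclic Horn programs requires subsumption to stay polynomial when a clause is instantiated or receives extra literals on its own variables. Their example, the $i$-determinate clauses, meets this requirement because all the matches of a clause can be listed in polynomial time. We ask whether that is the only way to meet it, and show that it is not. With no unproved assumption, we obtain such a class in which instances of size $N$ have $N^{\Omega(\sqrt{\log N})}$ matches. The proof constructs 3-CNF formulas with this many solutions whose conjunction with *any* circuit of a fixed depth on the same variables can be tested for satisfiability in polynomial time. Two reductions limit the phenomenon: more than quasi-polynomially many matches would give small circuits for 3-SAT, and an example closed under least general generalization would give fast clique algorithms.

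## 1 Introduction

Matching the antecedent of a Horn clause against a set of facts is a basic operation of inductive logic programming. It is NP-complete, so learnability results often assume a class of clauses for which it is easy.

Reddy and Tadepalli (1998) need an unusually robust class. Their learner's hypotheses are instances of target clauses with additional literals attached. They therefore require a polynomial-time subsumption algorithm for a class that is closed under substitution and *antecedent expansion*, the addition of arbitrary literals on the variables already present. They verify this for $i$-determinate clauses, which have polynomially many matches. Once those matches are listed, additional literals merely filter the list.

We ask for a converse. *If subsumption stays polynomial under every antecedent expansion, must the clauses have polynomially many matches?* One would expect so. Since function symbols are allowed, one added literal can impose any table of permitted values on any number of variables, and it is hard to see what structure could survive arbitrarily many such tables.

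Earlier work agrees with this expectation. Kietz and Lübbe (1994) give subsumption algorithms for determinate and for $k$-local clauses. Locality, like bounded treewidth, is destroyed by added literals. In constraint satisfaction, classes that restrict the scopes and the relations jointly are called hybrid (Cooper & Živný, 2017). The results closest to our question are those of Cohen, Cooper, Green and Marx (2011) on functional constraints and Turán sets, and of Grohe and Marx (2014) on bounded fractional edge covers. These guarantee polynomially many solutions and list them. We know of no earlier class that tolerates arbitrary added tables and has superpolynomially many solutions.

We show that such a class exists (Theorem 18). Underlying it is a propositional result (Theorem 17): there are 3-CNF formulas of size $2^{O(m^2)}$ with $2^{m^3}$ solutions, among which one can search in polynomial time for a solution of any given CNF, or any given circuit of a fixed depth. We also show by reductions how far the number of matches can be pushed (Theorems 20 and 23).

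The construction borrows two ideas. One is the repeated use of pseudorandom restrictions (Ajtai & Wigderson, 1985; Trevisan & Xue, 2013). The other is splitting a secret into additive shares, so that constant-depth circuits cannot read it from the wires of a computation (Ishai, Sahai & Wagner, 2003; Faust et al., 2010). The difficulty particular to our problem is that the added literals see every variable, and are chosen with full knowledge of all our random choices.

Section 2 fixes the terminology. Section 3 presents the construction and the algorithm, and proves the results. Section 4 discusses their limits.

## 2 Preliminaries

Predicates have arity at most a constant $k$. Function symbols are allowed unless we say otherwise. Logarithms are to base 2. Following Reddy and Tadepalli, we take the head of a clause to be instantiated already, so only its antecedent matters. Determinacy is relative to a set of facts, and so our classes consist of pairs.

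**Definition 1.** An **instance** is a pair $(a,p)$ of finite sets of atoms, where $p$ is ground. Its **size** $N$ is its written length. A **match** is a ground substitution $\theta$ for the variables of $a$ such that $a\theta\subseteq p$. The set of matches is $M(a,p)$.

**Definition 2.** A class of instances is **closed** if, together with $(a,p)$, it contains

- (S) $(a\beta,p)$, for every substitution $\beta$;
- (A) $(a',p)$, for every $a'\supseteq a$ with the same variables as $a$;
- (I) $(a,p')$, whenever $p'\supseteq p$ adds only facts whose predicates do not occur in $a$.

It is **tractable** if a polynomial-time algorithm decides, for every member, whether $M(a,p)\ne\emptyset$.

Conditions (S) and (A) are those of Reddy and Tadepalli. Condition (I) makes explicit that facts a clause cannot use do not affect membership. Requiring it only strengthens our main theorem.

**Definition 3.** An instance is **$i$-determinate** if $a$ can be ordered so that each literal after the first $i$ fits at most one fact, once the preceding literals have been matched.

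These instances form a closed tractable class, with at most $|p|^i$ matches each.

To see the strength of (A) and (I), let $r$ be a new unary predicate. The literal $r(f(x_1,f(x_2,\dots f(x_{n-1},x_n)\dots)))$, with one fact for each row, restricts $(x_1,\dots,x_n)$ to an arbitrary table.

**Proposition 4.** *In a closed tractable class, $M(a,p)$ can be listed in time $N^{O(1)}(1+|M(a,p)|)$.*

**Proof.** Substitute subterms of $p$ for the variables, one variable at a time. By (S), we can discard every partial substitution that extends to no match. □

**Definition 5.** A **system** $F$ consists of Boolean variables and **cells**. A cell has at most three variables and a set of permitted assignments to them. Every variable has a singleton cell, possibly permitting both values. We write $|F|$ for the number of cells and $S(F)$ for the set of assignments permitted by all cells. A **cell tree** is a decision tree in which each query reads all the variables of one cell.

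Thus a system is a 3-CNF formula with its clauses grouped, and an ordinary decision tree is a special cell tree.

Unless stated otherwise, constant-depth circuits have AND and OR gates of unbounded fan-in and negations at the inputs. The size $|Q|$ of a circuit $Q$ counts its wires. The random restriction $\mathcal R_\rho$ leaves each variable free with probability $\rho$ and otherwise gives it a uniform value, independently. We write $\mathrm{DT}$ for decision-tree depth. We use two published theorems, whose constants depend only on the depth.

**Theorem 6** (Håstad, 2014; Rossman, 2019; see Harsha, Molli & Shankar, 2023). *For a constant-depth circuit $Q$ there is a number $\Lambda$, with $1\le\Lambda\le(2+\log|Q|)^{O(1)}$, such that for all $\rho$ and all integers $r\ge1$,*
$$\Pr[\mathrm{DT}(Q|\mathcal R_\rho)\ge r]\le(\rho\Lambda)^r.$$

**Theorem 7** (Braverman, 2010). *For a constant-depth circuit $Q$ and $\varepsilon>0$, some $K=(2+\log(|Q|/\varepsilon))^{O(1)}$ has the following property. The acceptance probabilities of $Q$ on uniform bits and on any $K$-wise independent uniform bits differ by at most $\varepsilon$.*

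## 3 Subsumption with Many Matches

Fix a circuit depth $h$; subsumption will need $h=3$. Let $m$ be a sufficiently large integer, and put
$$d=m^2,\qquad t=12m,\qquad K=T=2^{cm}.$$
Here $c$ is an integer, depending only on $h$, that is large enough for Lemmas 11 and 13. Throughout the construction, hidden constants depend only on $h$.

### 3.1 The Construction

We describe an operation Hide, which multiplies the number of solutions of a system by $2^{m^2}$ and its size by only about $2^{O(m)}$. Its input is a system $F'$ with solution set $S'$, where $|F'|,|S'|\le2^{d^2}$. All arithmetic on bits is over $\mathbb F_2$.

**Scattering.** Give each variable $v$ of $F'$ a *position* $\pi_v\in\{0,1\}^m$. Introduce a *copy* $c_{v,b}$ for each $b\in\{0,1\}^m$, and a *flag* $e_{v,w}$ for each binary string $w$ of length at most $m$. Impose the equations
$$e_{v,\epsilon}=1,\qquad e_{v,wj}=e_{v,w}\,(\pi_{v,|w|+1}+j+1)\quad(|w|<m,\ j\in\{0,1\}),\tag{1}$$
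$$(e_{v,b}+1)\,c_{v,b}=0.\tag{2}$$
For each cell of $F'$, on variables $v_1,\dots,v_r$, let $\varphi$ be the multilinear polynomial that equals 1 exactly on its forbidden assignments. For all $b_1,\dots,b_r$ impose
$$e_{v_1,b_1}\cdots e_{v_r,b_r}\,\varphi(c_{v_1,b_1},\dots,c_{v_r,b_r})=0.\tag{3}$$
The *parent* of an equation (3) is this cell. The parent of an equation (1) or (2) is the singleton cell of $v$.

For any assignment $x$ to the variables of $F'$, let $\xi(\pi,x)$ be the vector given by
$$e_{v,w}=[w\text{ is a prefix of }\pi_v],\qquad c_{v,b}=[b=\pi_v]\,x_v.$$
For fixed $\pi$, these vectors are distinct and are exactly the solutions of (1) and (2). The vector $\xi(\pi,x)$ satisfies (3) iff $x\in S'$.

**Masking.** The new system stores only $y=\xi+\mu$, where $\mu$ is a vector of masks. The bits of $(\pi,\mu)$ are fixed linear functions of a *secret* $\sigma\in\mathbb F_2^\kappa$, and are $K$-wise independent when $\sigma$ is uniform. The usual construction, which evaluates a random polynomial of degree less than $K$ over a field of characteristic 2, gives $\kappa=O(Kd^2)$. Write $y(\sigma,x)=\xi(\pi,x)+\mu$.

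Substitute $y+\mu$ for the flags and copies in (1)–(3). Each equation $g$ now mentions at most six bits of $y$ and has degree at most six in $\sigma$. Let $\hat\sigma$ be the vector of all monomials of degree at most six in $\sigma$, including 1. Its length is $\hat\kappa=2^{O(m)}$. Equation $g$ takes the form
$$L_g(y)\cdot\hat\sigma=0,\tag{4}$$
where the vector $L_g(y)$ depends only on those bits of $y$.

**Sharing.** The system stores *shares* $W_1,\dots,W_T\in\mathbb F_2^{\hat\kappa}$ whose sum will be $\hat\sigma$. For each $g$ and $i$, take a separate circuit of $O(\hat\kappa)$ binary gates computing
$$o_{g,i}=L_g(y)\cdot W_i.$$
It reads only $W_i$ and the bits of $y$ in $g$. A chain of XOR gates then adds $o_{g,1},\dots,o_{g,T}$. Every gate becomes a variable, with a cell enforcing its value. One more cell requires the sum to be 0.

**Selecting.** For each *seed* $\alpha\in\{1,\dots,2^d\}$ independently, choose a uniform secret $\sigma^\alpha$ and a uniform tuple $W^\alpha$ of shares with sum $\hat\sigma^\alpha$. Add variables $s_0,\dots,s_{2^d}$, with cells requiring
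$$1=s_0\ge s_1\ge\dots\ge s_{2^d}=0.$$
For each $\alpha$ and each bit of $W$, add a cell saying that if $s_{\alpha-1}=1$ and $s_\alpha=0$, then this bit agrees with $W^\alpha$. Finally add the singleton cells. The result is $F=\mathrm{Hide}(F')$.

For any $\alpha,y,W$, let $\mathrm{Out}(\alpha,y,W)$ be the assignment to $F$ that has these $y$ and $W$, has $s_j=[j<\alpha]$, and evaluates all gates correctly. Let $W^{\alpha,i}$ be $W^\alpha$ with $\hat\sigma^\alpha$ added to its $i$th share. Define
$$E_\alpha(x)=\mathrm{Out}(\alpha,y(\sigma^\alpha,x),W^\alpha),\qquad E_{\alpha,i}(x)=\mathrm{Out}(\alpha,y(\sigma^\alpha,x),W^{\alpha,i}).$$
The maps $E_\alpha$ produce the solutions of $F$. The *decoys* $E_{\alpha,i}$ do not, but their shares sum to zero, which makes them easier to analyze.

Let $F_0$ have one variable, forced to be 0, and let $F_j=\mathrm{Hide}(F_{j-1})$ for $1\le j\le m$. Our system is $F_m$.

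### 3.2 The Algorithm

**Definition 8.** A **formula** over a system is a binary tree of height at most $d^3$. Its internal nodes are labelled $\wedge$ or $\vee$, and each path has at most $h$ runs of equal labels. Its leaves are labelled by cell trees of depth at most $t$. We write $\ell(\Phi)$ for the number of leaves of $\Phi$, and $\Phi_z$ for its subformula at node $z$.

Every formula is computed by a circuit of depth at most $h+2$ and size at most $2^{d^4}$.

The procedure Solve, in Figure 1, decides whether a solution of $F_j$ satisfies $\Phi$. It tries each seed and translates $\Phi$ into a formula over $F_{j-1}$. Doing only this would visit all $2^{m^3}$ solutions. To avoid that, Simplify collapses subformulas into leaves. The decoys propose replacements (lines 6–8), and a replacement is accepted only after it has been verified (line 11).

```
Solve(j, Φ)
(1)  if j = 0, evaluate Φ on the one solution of F_0 and return the value
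(2)  if Φ is a single leaf, decide it by Lemma 15 and return the answer
(3)  return the OR, over all seeds α, of Solve(j-1, Simplify(j, Φ, α))

Simplify(j, Φ, α)
(4)  for each node z of Φ, children first
(5)     for i = 1, ..., T
(6)        if z is a leaf, or D[z',i] is defined for both children z'
(7)           if Φ_z ∘ E_{α,i} has a decision tree of depth at most t
(8)              D[z,i] = such a tree
(9)     if z is a leaf, R[z] = the cell tree for Φ_z ∘ E_α
(10)    else if R is defined for both children, and combining these two
(11)         trees by z's connective agrees on S(F_{j-1}) with some D[z,i]
(12)       R[z] = that D[z,i]
(13) replace each highest node z at which R is defined by the leaf R[z]
(14) return the resulting formula
```

**Fig. 1.** The Solve algorithm

### 3.3 An Example

Suppose that $v$ has only four copies. Under one seed, let its position be the third, and let the masks be $(0,1,1,0)$. The stored copies are then $(y_1,y_2,y_3,y_4)=(0,1,x_v+1,0)$. Under this seed, $y_1\vee y_2$ becomes true and $y_1\vee y_4$ becomes false. The clause $y_1\vee y_3$ survives as the condition $x_v=0$. With $2^m$ copies, survival is rare: a short clause misses the position, and a long clause is satisfied by the masks.

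Someone who knows our random choices can still impose $x_v=0$ under every seed, by writing one clause per seed and guarding it with $s_{\alpha-1}\wedge\neg s_\alpha$. But that takes $2^d$ clauses, of which each recursive call inherits one. Lemma 16 shows that, up to a factor $2^{O(m)}$, every formula is divided among the nontrivial calls in this manner.

The shares prevent a cheaper attack. If positions and masks could be read from the gates, a small DNF would recover $x_v$ under all seeds at once.

### 3.4 Tractability

We first show that a fixed formula almost always collapses under a random seed (Lemmas 11 and 13). We then fix the seeds so that every formula has few exceptions, in proportion to its size (Lemma 14). This bounds the recursion (Lemma 16) and yields Theorems 17 and 18. Through Lemma 14, $F=\mathrm{Hide}(F')$.

**Lemma 9.**

1. *The map $(\alpha,x)\mapsto E_\alpha(x)$ is a bijection from $\{1,\dots,2^d\}\times S'$ to $S(F)$.*
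2. *Each cell $C$ of $F$ has a parent cell $C'$ of $F'$ such that, for all $\alpha$ and $i$, the values of $E_\alpha(x)$ and $E_{\alpha,i}(x)$ on $C$ depend only on the values of $x$ on $C'$.*
3. *$|F|\le2^{O(m)}(|F'|+2^d)$.*

**Proof.** (1) In a solution, the bits $s_j$ select one $\alpha$ and force $W=W^\alpha$. The gates are determined by $y$ and $W$. The sums vanish iff (4) holds for all $g$ with $\sigma=\sigma^\alpha$. This happens iff $y=y(\sigma^\alpha,x)$ for some $x\in S'$, which is then unique.

(2) A cell belonging to the gates of $g$ takes the parent of $g$. The singleton cell of a masked flag or copy of $v$ takes the singleton cell of $v$. The remaining cells do not depend on $x$ and may take any parent.

(3) There are $O(2^{3m}|F'|)$ equations, each with $O(T\hat\kappa)$ gates. Selection uses $O(2^dT\hat\kappa)$ cells. □

By part 2, composing a cell tree over $F$ with $E_\alpha$ or $E_{\alpha,i}$ gives a cell tree over $F'$ of no greater depth.

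Let $X$ consist of $S'$ and all assignments to $F'$ with at most $3t$ ones. Then $|X|\le2^{d^3}$. Let $\Gamma$ be the number of decision trees of depth at most $t$ on the variables of $F'$. Then $\log\Gamma\le2^{t}d^{O(1)}$.

**Definition 10.** A seed $\alpha$ is **good** for a formula $\Phi$ over $F$ if

- (G1) for every $i$, the function $\Phi\circ E_{\alpha,i}$ agrees on $X$ with some decision tree of depth at most $t$; and
- (G2) for some $i$, the function $\Phi\circ E_{\alpha,i}$ agrees on $S'$ with $\Phi\circ E_\alpha$.

Otherwise it is **bad**.

The variables of $F$ and of its cells do not depend on the random choices. We can therefore fix a formula before making those choices.

**Lemma 11.** *For fixed $\Phi$ and $\alpha$, (G1) fails with probability at most $2^{-3d}$.*

**Proof.** Fix $i$. Whatever $\sigma^\alpha$ is, $W^{\alpha,i}$ is uniform among the tuples with sum zero. It is therefore independent of $\sigma^\alpha$. Condition on its value, and put
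$$f(y)=\Phi(\mathrm{Out}(\alpha,y,W^{\alpha,i})).$$
Each variable of $F$ now depends on at most six bits of $y$. So $f$ has a constant-depth circuit of size $O(2^{d^4})$. Let $A(\pi,\mu)$ be the event that $x\mapsto f(\xi(\pi,x)+\mu)$ agrees on $X$ with a decision tree of depth at most $t$.

Suppose first that $(\pi,\mu)$ is uniform. Up to negating inputs, this function of $x$ is a restriction of $f$. The restriction leaves free one uniformly chosen copy of each $v$, and gives all other coordinates independent uniform values.

We can sample this restriction in another way. Draw $\mathcal R_\rho$ with $\rho=2^{-m/2}$, conditioned on every $v$ having a free copy. Keep one uniformly chosen free copy of each $v$, and fix all other free coordinates uniformly. The conditioning event has probability at least $1-2^{d^2}\exp(-2^{m/2})\ge1/2$. Fixing more coordinates cannot increase decision-tree depth. Theorem 6, with $\Lambda=d^{O(1)}$, thus gives
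$$\Pr[\neg A]\le2(\rho\Lambda)^t\le2\cdot2^{-mt/3}=2\cdot2^{-4d}.$$

Next, $A$ is itself computed by a constant-depth circuit in $(\pi,\mu)$. It is an OR over the $\Gamma$ trees, of an AND over $x\in X$, of $f(\xi(\pi,x)+\mu)$ or its negation. For fixed $x$, each input of $f$ depends on at most $m+1$ bits of $(\pi,\mu)$. The logarithm of the size of this circuit is at most $2^td^{O(1)}$, a bound independent of $c$. By Theorem 7, if $c$ is large enough, generating $(\pi,\mu)$ from $\sigma^\alpha$ changes $\Pr[A]$ by at most $2^{-4d}$.

Summing over $i$ gives $3T\cdot2^{-4d}\le2^{-3d}$. □

A point of $A\subseteq\{0,1\}^T$ is *isolated* if none of its $T$ neighbours lies in $A$. Paturi, Pudlák and Zane (1997) bound the number of isolated solutions of a CNF. We need the analogous consequence of Theorem 6.

**Lemma 12.** *Suppose that the indicator of $A$ satisfies the inequality of Theorem 6, and $T\ge16\Lambda$. Then the isolated points of $A$ form at most a $2\cdot2^{-T/(4\Lambda)}$ fraction of the cube.*

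**Proof.** Put $\rho=1/(2\Lambda)$. Sample $\mathcal R_\rho$ by choosing a uniform point and, independently, the set $J$ of free coordinates. If the point is isolated, the restricted function has decision-tree depth $|J|$. By Chebyshev's inequality, $|J|\ge\rho T/2$ with probability at least $1/2$. Half the fraction in question is therefore at most $2^{-\rho T/2}$. □

**Lemma 13.** *For fixed $\Phi$ and $\alpha$, the probability that (G1) holds and (G2) fails is at most $2^{-3d}$.*

**Proof.** Write $\sigma=\sigma^\alpha$. Generate the shares as $W^\alpha_i=W^0_i+\lambda_i\hat\sigma$. Here $W^0$ is uniform with sum zero, and $\lambda\in\{0,1\}^T$ is independently uniform with odd weight. This gives the correct distribution.

Fix $\sigma$ and $W^0$. For every $\lambda$, of either parity, define $f_\lambda:S'\to\{0,1\}$ by
$$f_\lambda(x)=\Phi\big(\mathrm{Out}(\alpha,\ y(\sigma,x),\ (W^0_i+\lambda_i\hat\sigma)_{i\le T})\big).$$

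Fix $x\in S'$ and let $y=y(\sigma,x)$. By (4),
$$o_{g,i}=L_g(y)\cdot W_i^0+\lambda_i\,L_g(y)\cdot\hat\sigma=L_g(y)\cdot W_i^0.$$
So the outputs $o_{g,i}$, and the gates adding them, do not depend on $\lambda$. Every other variable of $F$ depends on at most one $\lambda_i$. Hence $\lambda\mapsto f_\lambda(x)$ has a constant-depth circuit of size at most $2^{d^4}$.

Partition $\{0,1\}^T$ as follows. For each function $\tau$ on $S'$ computed by a decision tree of depth at most $t$, one part is $\{\lambda:f_\lambda=\tau\}$. One last part holds the remaining points. There are at most $\Gamma+1$ parts. Each has a constant-depth circuit of size $O(\Gamma|S'|2^{d^4})$. So Theorem 6 applies to each with $\Lambda=2^{O(m)}$, a bound independent of $c$.

For the sampled $\lambda$, the function $f_\lambda$ is $\Phi\circ E_\alpha$ on $S'$. Its $i$th neighbour gives $\Phi\circ E_{\alpha,i}$ on $S'$. If (G1) holds, no neighbour is in the last part, so a neighbour in the same part as $\lambda$ would establish (G2). In the event of the lemma, $\lambda$ is therefore isolated in its part.

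Conditioning on odd weight at most doubles a probability. By Lemma 12, the event has probability at most $4(\Gamma+1)2^{-T/(4\Lambda)}$. This is at most $2^{-3d}$ when $c$ is large enough. □

**Lemma 14.** *There are an integer $B=2^{O(m)}$ and a choice of all $\sigma^\alpha,W^\alpha$ such that every formula $\Phi$ over $F$ has fewer than $B\,\ell(\Phi)$ bad seeds.*

**Proof.** A cell tree of depth at most $t$ can be written with $8^td^{O(1)}$ bits. So for some $B=2^{O(m)}$, at most $2^{B\ell}$ formulas have $\ell$ leaves.

For a fixed formula, different seeds are bad independently. By Lemmas 11 and 13, each is bad with probability at most $2^{-2d}$. The probability of at least $B\ell$ bad seeds is thus at most $(2^d)^{B\ell}2^{-2dB\ell}=2^{-dB\ell}$. Finally, $\sum_{\ell\ge1}2^{B\ell}2^{-dB\ell}<1$. □

Fix such a choice at each level in turn. By Lemma 9 and induction,
$$|S(F_j)|=2^{dj},\qquad |F_j|\le2^{d+O(mj)}\le2^{O(d)}.$$
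So the size requirements of Hide hold for all $j\le m$.

Let $\Delta_m$ be a description of these systems and their parent maps, with tables giving each $E_\alpha$ and $E_{\alpha,i}$ on each cell. Its length is $2^{\Theta(d)}$. The algorithms below receive $\Delta_m$.

**Lemma 15.** *Given two cell trees over $F_j$ whose depths sum to at most $3t$, one can decide in time $2^{O(d)}$ whether they agree on $S(F_j)$.*

**Proof.** Consider a list of at most $3t$ cells of $F_j$. The projection of $S(F_j)$ onto them has at most $8^{3t}$ elements. By Lemma 9, it is obtained by applying all $2^d$ maps $E_\alpha$ to the projection of $S(F_{j-1})$ onto their parents. The parents do not depend on $\alpha$, so there is just one recursive computation per level. The projection therefore takes time $2^{O(d)}$.

For each of the at most $8^{3t}$ pairs of paths with different outputs, use this to test whether some solution follows both. □

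Line 2 applies this lemma with the constant 0 as the second tree.

**Lemma 16.** *Let $\Psi_\alpha=\mathrm{Simplify}(j,\Phi,\alpha)$. It is computed in time $2^{O(d)}\ell(\Phi)$. It is a formula over $F_{j-1}$ that agrees with $\Phi\circ E_\alpha$ on $S(F_{j-1})$. Moreover,*
$$\sum_{\alpha:\ \ell(\Psi_\alpha)>1}\ell(\Psi_\alpha)\ \le\ 2^{O(m)}\,\ell(\Phi).$$

**Proof.** By induction, each $R[z]$ that is defined agrees with $\Phi_z\circ E_\alpha$ on $S(F_{j-1})$. It is defined at every leaf. Replacing subformulas by leaves preserves the conditions of Definition 8. This proves correctness.

At line 7 we already have a decision tree of depth at most $3t$ for $\Phi_z\circ E_{\alpha,i}$. At a leaf it comes from Lemma 9, and elsewhere from the children's trees. It mentions fewer than $2^{3t}$ variables. Try each of them as the root and recurse to depth $t$. This finds a tree of depth at most $t$, if there is one, in time $2^{O(t^2)}=2^{O(d)}$. Line 11 uses Lemma 15. This proves the time bound.

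Call $z$ *clean* if $\alpha$ is good for $\Phi_z$ and all its subformulas. We show by induction that $R[z]$ and all $D[z,i]$ are defined at a clean node.

By the induction hypothesis, line 7 is reached. By (G1), the function tested there agrees with a tree of depth at most $t$ on all inputs with at most $3t$ ones. Both functions are multilinear polynomials of degree at most $3t$, and such a polynomial is determined by its values on these inputs. They are therefore equal, and $D[z,i]$ is defined. If $z$ is internal, (G2) now makes line 11 succeed.

Let $n_\alpha$ count the nodes $z$ such that $\alpha$ is bad for $\Phi_z$. Every internal node of $\Psi_\alpha$ is unclean, so it lies on the path from one of these nodes to the root. Hence $\Psi_\alpha$ has at most $(d^3+1)n_\alpha$ internal nodes. If it has any, then $\ell(\Psi_\alpha)\le2(d^3+1)n_\alpha$. By Lemma 14,
$$\sum_\alpha n_\alpha\le\sum_zB\,\ell(\Phi_z)\le B(d^3+1)\,\ell(\Phi).$$
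The last claim follows. □

**Theorem 17.** *Fix $h$. For all sufficiently large $m$ there is a system $F_m$ with exactly $2^{m^3}$ solutions and a description $\Delta_m$ of length $2^{\Theta(m^2)}$, such that the following holds. One deterministic polynomial-time algorithm, given $\Delta_m$ and any depth-$h$ circuit $Q$ on the variables of $F_m$, decides whether some solution of $F_m$ satisfies $Q$.*

**Proof.** If $|Q|\ge2^{m^3}$, list the solutions using Lemma 9 and test each one.

Otherwise, unfold $Q$ into a tree and replace its gates by balanced binary trees. The result has height at most $hm^3\le d^3$. It is thus a formula $\Phi$, with $\ell(\Phi)\le|Q|^{O(1)}$. Run $\mathrm{Solve}(m,\Phi)$, which is correct by Lemmas 9, 15 and 16.

Consider the calls at recursion depth $r\le m$ whose formula is not a single leaf. By Lemma 16, their formulas have at most $2^{O(mr)}\ell(\Phi)\le2^{O(d)}\ell(\Phi)$ leaves in total. Each such call spends time $2^{O(d)}$ per leaf, including its $2^d$ calls to Simplify and those of its children that stop at line 2. The total time is $2^{O(d)}\ell(\Phi)$. □

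**Theorem 18.** *For every $k\ge3$, with function symbols allowed, there is a closed tractable class containing instances of arbitrarily large size $N$ with $N^{\Omega(\sqrt{\log N})}$ matches.*

**Proof.** Take $h=3$, and encode $F_m$ as an instance $(a_m,p_m)$.

- For each Boolean variable $v$, use a literal $\mathit{dom}_v(X_v)$ and the facts $\mathit{dom}_v(0_v)$ and $\mathit{dom}_v(1_v)$. All these constants are distinct.
- For each cell, use a literal with its own predicate, and one fact for each permitted assignment.
- Write the bit string $\Delta_m$ as ground atoms over three fixed predicates *next*, *zero* and *one*. Put these atoms in both $a_m$ and $p_m$.

This instance has size $2^{\Theta(m^2)}$ and $2^{m^3}$ matches. Let $\mathcal K$ be the least closed class containing these instances for all large $m$.

By induction on the closure operations, each $(a,p)\in\mathcal K$ has the following form for some $m$ and $\beta$. The set $a$ contains $a_m\beta$ and has the same variables. The set $p$ agrees with $p_m$ on all predicates of $a_m$. In particular, the algorithm can read $\Delta_m$ from $p$. It will not need to find $\beta$.

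Reject if the argument of some $\mathit{dom}_v$ literal is neither a variable nor one of $0_v,1_v$. Reject also if one variable occurs under two different $\mathit{dom}$ predicates. In both cases there is no match.

Otherwise, every variable of $a$ is $X_v\beta$ for the unique $v$ under whose $\mathit{dom}$ predicate it occurs. For an assignment $x$ to $F_m$, let $\theta_x$ send that variable to $0_v$ or $1_v$ according to $x_v$. If $\theta$ is a match of $a$, then $\beta\theta$ is a match of $a_m$. Hence $\theta=\theta_x$ for some $x\in S(F_m)$.

It follows that $a$ has a match iff some $x\in S(F_m)$ satisfies
$$\bigwedge_{l\in a}\ \bigvee_{l'\in p}\ [\,l\theta_x=l'\,].$$
A literal is mapped to a given ground fact by at most one substitution of its variables. So each bracket is either false or a conjunction of conditions of the form $x_v=0$ or $x_v=1$. This is a depth-3 circuit of polynomial size, and Theorem 17 applies. □

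When function symbols are forbidden, both in instances and in the closure operations, added literals have at most $k$ variables. The standard search tree for solutions with few ones (see Marx, 2005) then gives a much easier example.

**Proposition 19.** *For $k\ge2$, the function-free setting has a closed tractable class containing instances of arbitrarily large size $N$ with $N^{\Omega(\log N)}$ matches.*

**Proof.** Take all instances with $p\neq\emptyset$ in which every match uses only the constants 0 and 1, and sends at most $\log|p|$ variables to 1. This class is closed.

Start from the all-zero substitution. While some literal fails, branch on which of its variables to change from 0 to 1. If a match exists, some branch keeps its ones among those of that match. Depth $\log|p|$ therefore suffices, and $k^{\log|p|}$ is polynomial.

For the count, take $m$ rows of $2^m$ variables, with binary literals forbidding two ones in a row. Add $2^m$ unused facts. The size is $2^{O(m)}$, and there are $(2^m+1)^m$ matches. □

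This algorithm does not survive function symbols. A table can then demand exactly one 1 in each row, after which binary literals express the search for an $m$-clique in a graph on $2^m$ vertices.

### 3.5 Upper Bounds on the Number of Matches

If P = NP, every class is tractable. We therefore state the upper bounds as reductions. Both hold with or without function symbols. The first uses shattering to embed a hard problem, as do Papadimitriou, Schapira and Singer (2008).

**Theorem 20.** *Let $k\ge3$ and let $\mathcal K$ be closed and tractable. If $\mathcal K$ has an instance of size $N\ge2$ with at least $N^{3r}$ matches, then 3-SAT on $r$ variables has Boolean circuits of size $N^{O(1)}$. The exponent depends only on $\mathcal K$.*

**Proof.** Represent each match $\theta$ by the bits $[x\theta=\tau]$, for the variables $x$ of $a$ and subterms $\tau$ of $p$. There are at most $N^2$ such bits. By Sauer's (1972) lemma, a set of more than $(n+1)^{r-1}$ vectors in $\{0,1\}^n$ takes all $2^r$ values on some $r$ coordinates. Use $r$ such coordinates as the propositional variables.

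A 3-clause on them is a condition on at most three variables of $a$. Express it by a new predicate with at most $N^3$ facts and one new literal. By (I) and (A), doing this for all clauses of a 3-CNF gives a member of $\mathcal K$. It has size $N^{O(1)}$, and has a match iff the 3-CNF is satisfiable. Hard-wire $(a,p)$ and the coordinates into a circuit that runs the subsumption algorithm. □

Suppose that, for some $\varepsilon>0$, 3-SAT needs circuits of size $2^{r^\varepsilon}$ for all large $r$. Then every closed tractable class with $k\ge3$ has at most $2^{(\log N)^{O(1)}}$ matches per instance, and Proposition 4 lists them in quasi-polynomial time. Theorem 18 shows that "quasi-polynomial" cannot be improved to "polynomial".

The second reduction uses least general generalization (Plotkin, 1970).

**Definition 21.** Let $p\otimes p$ be the set of lggs of all ordered pairs of facts of $p$ with the same predicate. As usual, a mismatched pair of terms receives the same new variable throughout. We then regard these variables as fresh constants. A class is **lgg-closed** if with $(a,p)$ it contains $(a,p\otimes p)$, however those constants are named.

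Taking lggs variable by variable is a bijection from $M(a,p)^2$ to $M(a,p\otimes p)$. Its inverse replaces each fresh constant by the first, or by the second, term of its pair. The same projections show that the $i$-determinate instances are lgg-closed.

The next proof begins with a uniformization step of the kind used by Marx (2013).

**Lemma 22.** *Let $M$ be a nonempty finite set of $n$-tuples, and let $\eta=1+\log|M|$. There are maps $f_j$ from $j$th coordinates to $\{0,1\}^{r_j}$, with $r_j\ge0$, such that $x\mapsto f_1(x_1)\cdots f_n(x_n)$ maps $M$ onto $\{0,1\}^r$. Here $r=\sum_jr_j$ and $2^r\ge|M|/(2\eta)^{2n}$.*

**Proof.** Prune the prefix tree of $M$ from the bottom up. At each depth, group the nodes by the integer part of the logarithm of their number of children. Keep the group with the most leaves, and trim its nodes to the common power of two. Each step loses a factor of at most $2\eta$. In the end, every node at depth $j-1$ has the same number $b_j$ of children, and $\prod_jb_j\ge|M|/(2\eta)^n$.

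Let $r_j$ be the largest nonnegative integer with $2^{r_j}\le b_j/\eta$, or 0 if there is none. Then $2^{r_j}\ge b_j/(2\eta)$.

When $r_j>0$, choose $f_j$ at random. The children of a given node miss a given label with probability at most $e^{-\eta}$. There are at most $(|M|/b_j)2^{r_j}\le|M|$ pairs of a node and a label, and $|M|e^{-\eta}<1$. So some $f_j$ gives every node children with all labels. Every string in $\{0,1\}^r$ is then obtained by descending the tree. □

**Theorem 23.** *Let $k\ge2$ and let $\mathcal K$ be closed, lgg-closed and tractable. Then at least one of the following holds.*

1. *For some constant $i$, all members with $|p|\ge2$ have at most $|p|^i$ matches.*
2. *For every $\varepsilon>0$ there is an $r$ such that $r$-cliques in $\nu$-vertex graphs can be detected in time $O(\nu^{\varepsilon r})$.*

**Proof.** Fix a member $(a,p)$ with $|p|\ge2$ whose set $M$ of matches has at least two elements. For $u$ a power of two, repeated squaring gives a member $(a,p^u)$ with at most $|p|^u$ facts and with matches $M^u$. Apply Lemma 22 to $M^u$. The loss factor is polynomial in $u$, so we can fix $u$ large enough that $r\ge(u/2)\log|M|$ and $r\ge2$.

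Given a graph on $\nu\ge2$ vertices, let $w$ be the least power of two with $w\ge\log\nu$. The matches of $(a,p^{uw})$ are $w$-tuples from $M^u$. Applying the maps $f_j$ to each component gives a binary matrix with $w$ rows and $r$ columns. Every such matrix occurs, and each column depends on the value of one variable of $a$.

Read the columns as names of vertices. For each pair of columns, add a literal with a new binary predicate, whose facts say that the two columns name adjacent vertices. The resulting member of $\mathcal K$ has a match iff the graph has an $r$-clique.

Each variable takes at most $|p|^{uw}\le\nu^{2u\log|p|}$ values. Building and deciding the instance therefore takes time $O(\nu^{\gamma u\log|p|})$, where $\gamma$ depends only on $\mathcal K$. This exponent is at most $r\cdot2\gamma\log|p|/\log|M|$. If (1) fails, the ratio $\log|p|/\log|M|$ can be made arbitrarily small, giving (2). □

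## 4 Discussion and Conclusions

Closure under substitution and antecedent expansion does not reduce polynomial-time subsumption to listing matches. A class can have superpolynomially many matches per instance and still withstand arbitrary added literals, including those that use function symbols to constrain all the variables at once. This conclusion rests on no hardness assumption.

Theorem 23 indicates why determinacy is nevertheless the natural example. Its second alternative would refute the exponential time hypothesis (see Chen et al., 2006). Under its first alternative, Proposition 4 lists the matches in polynomial time. We may then name them by constants, add one variable ranging over these names, and add binary literals giving the value of each old variable from the name. The instance becomes 1-determinate.

Our class is not a practical one. Its constants are large, and its seeds are obtained by the probabilistic method, although the subsumption algorithm is deterministic and uniform. That algorithm is promised a member of the class and does not test membership. Also, our results concern the subsumption hypothesis in Reddy and Tadepalli's theorem; they are not necessary conditions for learnability.

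A quantitative gap remains. We obtain $N^{\Omega(\sqrt{\log N})}$ matches with function symbols, and $N^{\Omega(\log N)}$ without them. The square root comes from balancing the $2^m$ copies of each variable against the $2^{O(d/m)}$ cost of a collapsed subformula. We do not know whether it can be removed.
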